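# The Price of Removing the Oracle from Weak Informational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak informational sufficiency (WIS), introduced by Silva, Tobar, Vicuña and Cordova, guarantees that a lossy representation attains the minimum probability of error. The condition involves the unknown Bayes rule, and its authors propose looking for non-oracle substitutes. We determine how good a distribution-free substitute can be when there are $M$ classes and each observation carries $r$ independent labels. There is an exact threshold $\Gamma(r,M)>0$. A test that accepts every WIS representation can exclude operation losses above this threshold, and no sample size lets it exclude those below. Our main result is the sharp law
$$\Gamma(r,M)=(1+o(1))\,\frac{\log^2\min\{M,r^2\}}{4r^2}\qquad\text{as }\min\{M,r\}\to\infty .$$
For two classes we compute $\Gamma$ exactly for every $r$. The same thresholds give the exact sample exponents for ordinary single-label data on $N$ equiprobable cells, and these exponents tend to one as the tolerated loss vanishes. By comparison, pure informational sufficiency can be certified at every tolerance with two labels per observation, or with $O(\sqrt N)$ single labels.

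## I. Introduction

A representation $U=\eta(X)$ of a continuous observation $X$ is useful for classification if it retains what is needed to predict a label $Y\in\{1,\dots,M\}$. It is *information sufficient* (IS) if $I(X;Y|U)=0$. It is *operationally sufficient* (OS) if the minimum probability of error (MPE) is the same from $U$ as from $X$. Both notions have asymptotic versions for sequences of representations.

Silva, Tobar, Vicuña and Cordova [1] showed that IS asks for more than classification requires. Let $\tilde U$ be the MPE decision based on $X$. They proved that a vanishing *weak information loss* $I(\tilde U;Y|U)$ already implies OS, and that the converse holds when the MPE rule is unique. They call this condition weak informational sufficiency (WIS). They also note its drawback: $\tilde U$ depends on the true model, so WIS is an oracle condition. They remove the oracle for certain structured classes of models, and they propose the design of non-oracle losses inspired by WIS as a research direction [1, Secs. VII and IX-A].

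This paper asks how far that program can go without structural assumptions. The natural observable substitute for the oracle is a collection of $r$ independent labels of the same observation, as supplied by several annotators. One could replace $\tilde U$ by a plurality vote, but we allow any use of the data. The question is the following. *If a criterion computed from such data accepts every WIS representation, how large an operation loss must it also accept?*

### A. Contributions

Theorems 1 and 2 show that the answer is a single number $\Gamma(r,M)$, the value of a one-sided polynomial approximation problem on the probability simplex. It governs both population losses and finite-sample tests. The impossibility statement holds for every sample size, even for tests that see the raw observations and know their distribution.

Our main result, Theorem 3, evaluates this number. With $L=\min\{M,r^2\}$,
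$$\Gamma(r,M)\asymp\frac{\log^2(2L)}{r^2}\quad\text{for all }r,M,\qquad\qquad \Gamma(r,M)\sim\frac{\log^2L}{4r^2}\quad\text{as }L\to\infty ,$$
where the first relation has universal constants. Thus no finite number of labels reproduces the implication from WIS to OS. The cost of removing the oracle grows as the squared logarithm of the number of classes and, to leading order, stops growing at $M\approx r^2$.

The main technical step is the lower bound. It uses many classes of small probability, each of which overtakes the leading class only rarely. A complex-analytic estimate shows that a criterion which stays small on the whole Bayes region cannot detect these rare events.

Theorem 4 treats single-label data on $N$ equiprobable cells. Certifying WIS at tolerance $\epsilon$ takes $\Theta(N^{1-1/r})$ samples whenever $\Gamma(r,M)<\epsilon<\Gamma(r-1,M)$.

### B. Related Work

Györfi, Linder and Walk [2] bound excess risk by information loss and give a consistent test of losslessness. Sevetlidis [3] develops a population theory of representations that are sufficient for a fixed loss. Perez-Lebel *et al.* [4] bound decision regret by the variance of the posterior within a cell. Johnson *et al.* [5] use pairs of labels to reveal this variance, and Proposition 1 below is their observation in our notation. Replication in tests of representation loss is also studied in the recent preprint [6].

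Repeated labels have mostly been studied for two-sided estimation. For two classes, Ushio, Ishida and Sugiyama [7] bound the bias of the plug-in estimate of the Bayes error by $\sqrt{\pi/(2r)}$. Tian, Kong and Valiant [8] recover the law of a binary posterior to the optimal Wasserstein accuracy $\Theta(1/r)$. Ahdritz *et al.* [9] treat many classes, with an error that decays as $r^{-1/2}$ and grows with $M$. Our problem is one-sided, and its rate is faster.

The closest earlier result is a lemma of Juditsky and Nemirovski [10], used by Blanchard, Carpentier and Gutzeit [11, Eq. (6.5)] to test whether a Gaussian mean lies in an orthant. In our notation it gives $\Gamma(r,2)\ge 1/(8r^2)$. The order of the two-class lower bound is therefore theirs, and our exact two-class formula is a short computation with Chebyshev polynomials. The dependence on the number of classes, with its sharp constant and its saturation, is to our knowledge new. It does not follow by taking products of their measures (see Section VII-D).

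Several tools are borrowed. Duality between moment matching and polynomial approximation is standard in functional estimation [12]. Random posteriors on fine partitions are standard in distribution-free lower bounds [13], as are collision arguments on finite domains [14]. Lemma 4 follows the idea of bounding polynomials on a convex body along complexified inscribed ellipses [15]; we construct the required curve directly.

### C. Organization

Sections II and III fix notation and formalize the question. Section IV states the main results, and Section V treats single-label data. Section VI concludes. The main proofs are in Section VII, and the supporting ones are in the appendices.

## II. Preliminaries

Let $\mu_{X,Y}$ be a model on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y=\{1,\dots,M\}$ and $M\ge2$. Let $\Delta$ be the probability simplex on $\mathcal Y$, with vertices $e_1,\dots,e_M$, and let $p(x)=\mu_{Y|X}(\cdot|x)\in\Delta$. The MPE is $\ell(\mu_{X,Y})=1-\mathbb E\max_yp_y(X)$. As in [1], $\tilde U$ is the smallest label that maximizes $p_y(X)$. Logarithms are natural.

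### A. Representations and Their Losses

A representation is $U=\eta(X)$ for a measurable encoder $\eta$. The encoder is a vector quantizer (VQ) if it takes finitely many values. The information loss, weak information loss and operation loss are
$$\mathrm{IL}(U)=I(X;Y|U),\qquad \mathrm{WIL}(U)=I(\tilde U;Y|U),\qquad \mathrm{OL}(U)=\ell(\mu_{U,Y})-\ell(\mu_{X,Y}).$$
We use the main result of [1, Th. 2]: if $\mathrm{WIL}(U_i)\to0$, then $\mathrm{OL}(U_i)\to0$. In particular, $\mathrm{WIL}(U)=0$ implies $\mathrm{OL}(U)=0$.

The regret of deciding $j$ at the posterior $p$ is $g_j(p)=\max_yp_y-p_j$. Hence
$$\mathrm{OL}(U)=\mathbb E\,\min_j\,\mathbb E\big[g_j(p(X))\,\big|\,U\big].\tag{1}$$
We write
$$g=g_1,\qquad R_t=\{p\in\Delta:g(p)\le t\},\qquad R=R_0 .$$
The convex set $R$ is the Bayes region of label 1. If $p(X)\in R$ almost surely, then $\tilde U$ is constant and $\mathrm{WIL}(U)=0$ for every encoder.

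### B. Repeated Labels

An *$r$-label observation* is a vector $(X,Y_1,\dots,Y_r)$ in which, given $X$, the labels are independent with law $p(X)$. An *$r$-label sample of size $n$* consists of $n$ independent such vectors.

Let $\Pi_r$ be the space of real polynomials of total degree at most $r$, viewed as functions on the hyperplane $\sum_yp_y=1$. Multiplying monomials by powers of $\sum_yp_y$ gives each $P\in\Pi_r$ a homogeneous form
$$P(p)=\sum_{y_1,\dots,y_r}K(y_1,\dots,y_r)\,p_{y_1}\cdots p_{y_r}.\tag{2}$$
We call $K$ a kernel of $P$. It satisfies $\mathbb E[K(Y_1,\dots,Y_r)|X]=P(p(X))$.

## III. Formalization and Basic Results

We formalize non-oracle criteria first for populations and then for samples.

**Definition 1.** A *non-oracle loss of order $r$* is a real functional $J(U)$ of the joint law of $(U,Y_1,\dots,Y_r)$. It is *valid* if $\mathrm{OL}(U)\le J(U)$ for every model and every encoder.

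**Definition 2.** Fix a marginal $\mu_X$ and a VQ $\eta$. An *$(r,n,\epsilon)$-certificate for WIS* is a possibly randomized test, based on an $r$-label sample of size $n$, such that for every posterior $p(\cdot)$:

- **(C1)** if $\mathrm{WIL}(U)=0$, it accepts with probability at least $2/3$;
- **(C2)** if $\mathrm{OL}(U)\ge\epsilon$, it accepts with probability at most $1/3$.

The test may depend on $\mu_X$ and $\eta$, and it sees the raw observations. A *certificate for IS* is defined in the same way, with $\mathrm{IL}$ in place of $\mathrm{WIL}$ in (C1).

### A. Preliminary Analysis

Two labels suffice for IS at every tolerance.

**Proposition 1** (cf. [5]). *Let $G(U)=\mathbb P(Y_1=Y_2)-\mathbb E\|\mu_{Y|U}(\cdot|U)\|_2^2$. Then $\sqrt{2G(U)}$ is a valid non-oracle loss of order 2, and it vanishes exactly when $\mathrm{IL}(U)=0$. For every VQ with $k$ cells and every $\epsilon>0$, there is a $(2,n,\epsilon)$-certificate for IS with $n$ depending only on $(M,k,\epsilon)$.*

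For WIS, the obstruction is that different laws of the posterior can produce the same law of $r$ labels.

**Definition 3.** Probability measures $(\nu_0,\nu_1)$ on $\Delta$ form an *$r$-matched pair* if $\nu_0(R)=1$ and $\int P\,d\nu_0=\int P\,d\nu_1$ for all $P\in\Pi_r$. For $r\ge1$, the *non-oracle gap* is
$$\Gamma(r,M)=\max\Big\{\int g\,d\nu_1:\ (\nu_0,\nu_1)\text{ is an $r$-matched pair}\Big\}.\tag{3}$$

The maximum exists by weak compactness, and it is non-increasing in $r$. It has the following dual form.

**Proposition 2.** *We have*
$$\Gamma(r,M)=\min\Big\{\max_RP:\ P\in\Pi_r,\ P\ge g\text{ on }\Delta\Big\}.\tag{4}$$

For example, an affine majorant of $g$ is at least $1-p_1$, by its values at the vertices, and $1-p_1$ is itself a majorant. Hence $\Gamma(1,M)=1-1/M$, which is the largest possible operation loss.

## IV. The Operation Loss of Non-Oracle Criteria

### A. The Best Non-Oracle Loss

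Let $P^*$ attain the minimum in (4). Let $P_j$ be $P^*$ with coordinates $1$ and $j$ exchanged, and let $K_j$ be a kernel of $P_j$. Define
$$J^*(U)=\mathbb E\,\min_j\,\mathbb E\big[K_j(Y_1,\dots,Y_r)\,\big|\,U\big].\tag{5}$$

**Theorem 1.** *There is a constant $C_{r,M}$ such that, for every model and every encoder,*
$$\mathrm{OL}(U)\le J^*(U)\le\Gamma(r,M)+C_{r,M}\,\mathrm{OL}(U).\tag{6}$$
*In particular, $J^*$ is valid, and $\limsup_iJ^*(U_i)\le\Gamma(r,M)$ for every WIS sequence. Conversely, there is a model and a representation with $\mathrm{WIL}(U)=0$ at which every valid non-oracle loss of order $r$ is at least $\Gamma(r,M)$.*

### B. A Finite-Sample Result

Access to the raw observations does not change the threshold.

**Theorem 2.** *Let $\mu_X$ be non-atomic and let $\eta$ be any VQ with $k$ cells.*

1. *If $\epsilon>\Gamma(r,M)$, there is an $(r,n,\epsilon)$-certificate for WIS with $n$ depending only on $(r,M,k,\epsilon)$.*
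2. *If $\epsilon<\Gamma(r,M)$, there is no $(r,n,\epsilon)$-certificate for WIS, for any $n$.*

Remarks on Theorem 2:

1. The impossibility is not caused by ties. Apply the map $p\mapsto(1-\delta)p+\delta e_1$ to both measures of a matched pair. The pair remains matched, label 1 becomes strictly optimal under $\nu_0$, and $\int g\,d\nu_1$ decreases by at most $2\delta$. The proof of part 2 therefore applies even if (C1) is imposed only on models with a unique MPE rule, for which WIS and OS are equivalent [1, Th. 3].
2. Invariance alone does not lower the threshold. Suppose that $\eta$ is a function of a maximal invariant, as in [1, Sec. VII], and that this invariant has a non-atomic law. The pieces used in the proof can then be taken to be unions of orbits, so all the hard posteriors are invariant.

### C. The Main Result

**Theorem 3.** *Let $r\ge1$, $M\ge2$ and $L=\min\{M,r^2\}$.*

**(a)** *For two classes,*
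$$\Gamma(r,2)=\max_{0\le\theta\le\operatorname{arsinh}1}\frac{\sinh^2\theta}{\cosh^2(r\theta)}.\tag{7}$$
*Moreover, $r^2\,\Gamma(r,2)\to c_*^2$, where $c_*=\max_{x\ge0}x/\cosh x=0.6627\ldots$*

**(b)** *As $L\to\infty$, uniformly in the relation between $r$ and $M$,*
$$\Gamma(r,M)=(1+o(1))\,\frac{\log^2L}{4r^2}.\tag{8}$$

**(c)** *There are universal constants $c,C>0$ such that, for all $r$ and $M$,*
$$c\,\frac{\log^2(2L)}{r^2}\le\Gamma(r,M)\le C\,\frac{\log^2(2L)}{r^2}.$$

Inverting these relations and applying Theorem 2 gives the number of annotators needed to replace the oracle.

**Corollary 1.** *In the setting of Theorem 2, let $r^*(\epsilon,M)$ be the least $r$ for which an $(r,n,\epsilon)$-certificate for WIS exists for some $n$. Then $r^*(\epsilon,2)\sim c_*/\sqrt\epsilon$ as $\epsilon\to0$, and*
$$r^*(\epsilon,M)\sim\frac{\log\min\{M,1/\epsilon\}}{2\sqrt\epsilon}\qquad\text{as }\min\{M,1/\epsilon\}\to\infty .$$

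Remarks and implications of Theorem 3:

1. The gap is positive for every $r$. A valid non-oracle loss can vanish on all IS representations, by Proposition 1, but it cannot vanish on all WIS representations.
2. Certification needs far fewer labels than the two-sided bounds suggest. For two classes, the plug-in bound of [7] requires order $\epsilon^{-2}$ labels per observation, and the bound of [8] requires order $\epsilon^{-1}$. Order $\epsilon^{-1/2}\log(1/\epsilon)$ is enough here, for any number of classes.
3. The leading constant in (8) is attained by the explicit polynomials (13) and (14) below.

### D. An Illustrative Example

Formula (7) gives
$$\Gamma(1,2)=\tfrac12,\qquad\Gamma(2,2)=\tfrac18,\qquad\Gamma(3,2)=\tfrac{2\sqrt3-3}{9}\approx0.0516 .$$
To see the value $1/8$, let $U$ be constant and compare two models.

- In the first, $p_2(X)=1/2$ with probability $3/4$, and $p_2(X)=0$ otherwise. Label 1 is always optimal, so $\mathrm{WIL}(U)=0$.
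- In the second, $p_2(X)=1/4$ with probability $3/4$, and $p_2(X)=3/4$ otherwise. The MPE is $1/4$ from $X$ and $3/8$ from $U$, so $\mathrm{OL}(U)=1/8$.

Both models have $\mathbb E\,p_2(X)=3/8$ and $\mathbb E\,p_2(X)^2=3/16$. They therefore induce the same law of $(U,Y_1,Y_2)$.

## V. Certifying WIS from Single Labels

Suppose now that $\mathbb R^d$ has a known partition into $N$ blocks of equal $\mu_X$-probability. This is an idealized form of the statistically equivalent partitions in [1, Sec. VI]. Suppose also that the posterior is constant on each block, and that $\eta$ groups the blocks into at most $k$ cells. Let $n^*(N,\epsilon)$ be the least $n$ for which a $(1,n,\epsilon)$-certificate for WIS exists over this class of posteriors.

**Theorem 4.** *Let $r\ge2$ and $\Gamma(r,M)<\epsilon<\Gamma(r-1,M)$. There are positive constants $c,C,N_0$, depending only on $(M,k,\epsilon)$, such that*
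$$c\,N^{1-1/r}\le n^*(N,\epsilon)\le C\,N^{1-1/r}\qquad\text{for all }N\ge N_0 .$$
*For every fixed $\epsilon>0$, a certificate for IS exists in the same setting with $O(\sqrt N)$ samples.*

These intervals cover all of $(0,1-1/M)$ except the thresholds themselves. For two classes, the exponent is $1/2$ when $1/8<\epsilon<1/2$, and it jumps to $2/3$ when $(2\sqrt3-3)/9<\epsilon<1/8$. As $\epsilon\to0$, the exponent is
$$1-(1+o(1))\frac{\sqrt\epsilon}{c_*}\quad\text{for }M=2,\qquad\qquad 1-(2+o(1))\frac{\sqrt\epsilon}{\log(1/\epsilon)}\quad\text{for }M\ge1/\epsilon .$$

## VI. Summary and Final Discussions

The results of [1] show that IS is a conservative requirement for classification. Ours show what this conservatism buys: IS can be verified with two labels per observation, whereas accepting all WIS representations forces a tolerance of $\Gamma(r,M)$. A non-oracle criterion can avoid this tolerance only by rejecting some WIS representations, by restricting the models, or by giving up uniform guarantees.

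Three questions are left open. We do not know the exact value of $\Gamma(r,M)$ for fixed $M\ge3$ and $r\ge2$. We do not treat the boundary cases $\epsilon=\Gamma(r,M)$. Finally, the sample size in Theorem 2 depends on the size of the kernels, which can be exponential in $r$, and we have not optimized it.

## VII. Proofs of the Main Results

### A. Two Instrumental Lemmas

Let $T_D$ be the Chebyshev polynomial of degree $D\ge1$, and put
$$W_D(x)=\tfrac12\big(1+T_D(1+2x)\big).$$
This polynomial takes values in $[0,1]$ on $[-1,0]$. It is increasing and convex on $[0,\infty)$, with $W_D(0)=1$. It also satisfies
$$W_D(\sinh^2\theta)=\cosh^2(D\theta),\qquad\text{and hence}\qquad W_D(t)\le e^{2D\sqrt t}\quad(t\ge0).\tag{9}$$
The first lemma is Chebyshev's extremal inequality, written in terms of measures (compare [10], [11]). Its proof is in Appendix C.

**Lemma 1.** *For $D\ge1$ and $t>0$, there are probability measures $\lambda_0$ on $[-1,0]$ and $\lambda_1$ on $[-1,0]\cup\{t\}$ that have the same moments up to order $D$ and satisfy $\lambda_1(\{t\})=1/W_D(t)$. Consequently, if $f$ has degree at most $D$ and $0\le f\le\gamma$ on $[-1,0]$, then $f(t)\le\gamma W_D(t)$.*

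**Lemma 2.** *If $P\in\Pi_r$ and $0\le P\le\gamma$ on $R$, then $P\le\gamma W_r(t)$ on $R_t$ for every $t\ge0$.*

*Proof.* Let $t>0$ and $p\in R_t$. Then $p'=(p+te_1)/(1+t)$ lies in $R$. The polynomial $f(x)=P\big(p'+x(p'-e_1)\big)$ takes values in $[0,\gamma]$ on $[-1,0]$, because $R$ is convex and contains $e_1$. Since $f(t)=P(p)$, Lemma 1 gives the claim. ∎

### B. Proof of Theorem 1

Write $\Gamma=\Gamma(r,M)$. Lemma 2 and the convexity of $W_r$ on $[0,1]$ give
$$g(p)\le P^*(p)\le\Gamma\,W_r(g(p))\le\Gamma+\Gamma\,W_r(1)\,g(p)\qquad(p\in\Delta).$$
The same inequalities hold for $P_j$ and $g_j$. Take conditional expectations given $U$, minimize over $j$, and average. By (1) and (5), this proves (6) with $C_{r,M}=\Gamma W_r(1)$. The claim about WIS sequences then follows from [1, Th. 2].

For the converse, note that the measures of any matched pair have equal means. Therefore
$$\int(g_j-g)\,d\nu_1=\int(p_1-p_j)\,d\nu_0\ge0\qquad\text{for all }j.\tag{10}$$
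Take a pair attaining (3), let $U$ be constant, and consider two models with $p(X)\sim\nu_0$ and $p(X)\sim\nu_1$. The first has $\mathrm{WIL}(U)=0$. The second has $\mathrm{OL}(U)=\Gamma$, by (1) and (10). The law of $(U,Y_1,\dots,Y_r)$ is the same in both. A valid loss thus takes the same value in both models, and this value is at least $\Gamma$. ∎

### C. Proofs of Theorems 2 and 4

Both lower bounds follow from one lemma.

**Lemma 3.** *Let $(\nu_0,\nu_1)$ be an $r$-matched pair with $\gamma=\int g\,d\nu_1>\epsilon$. Refine the $k$ cells of $\eta$ into finitely many pieces $c$ of probabilities $\mu_c$. Consider a sample with a fixed number of labels per observation. Let $E$ be the event that some piece receives more than $r$ labels in total. If a test satisfies (C1) and (C2) for all posteriors that are constant on the pieces, then*
$$\frac13\le\mathbb P(E)+\frac{M}{\gamma-\epsilon}\Big(k\sum_c\mu_c^2\Big)^{1/2}.\tag{11}$$

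*Proof.* For $b\in\{0,1\}$, draw a random model by assigning independent posteriors $p^c\sim\nu_b$ to the pieces. For $b=0$, we have $\mathrm{WIL}(U)=0$ almost surely.

For $b=1$, formula (1) reads
$$\mathrm{OL}(U)=\sum_u\min_j\sum_{c\subset\eta^{-1}(u)}\mu_c\,g_j(p^c).$$
Replacing each inner sum by its mean gives $\gamma$, by (10). Each inner sum has variance at most $\sum_{c\subset\eta^{-1}(u)}\mu_c^2$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E|\mathrm{OL}(U)-\gamma|\le M\Big(k\sum_c\mu_c^2\Big)^{1/2}.$$
By Markov's inequality, $\mathbb P(\mathrm{OL}(U)<\epsilon)$ is at most the last term of (11).

Now average the law of the sample over the random model. The observations have the same law for both values of $b$. Given the observations, the groups of labels in different pieces are independent, and a group of $i$ labels has law $\int p^{\otimes i}\,d\nu_b$. This law does not depend on $b$ when $i\le r$. The two averaged laws of the sample are thus within $\mathbb P(E)$ in total variation.

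The acceptance probability is at least $2/3$ for $b=0$, and at most $1/3+\mathbb P(\mathrm{OL}(U)<\epsilon)$ for $b=1$. This proves (11). ∎

*Proof of Theorem 2.* For part 1, define
$$\hat J=\sum_u\min_j\frac1n\sum_{i=1}^n\mathbf 1\{\eta(X_i)=u\}\,K_j(Y_{i,1},\dots,Y_{i,r}).$$
Summing the standard deviations of the $kM$ empirical means gives
$$\mathbb E|\hat J-J^*(U)|\le M\max_j\|K_j\|_\infty\sqrt{k/n}.$$
By (6), $J^*(U)\le\Gamma$ when $\mathrm{WIL}(U)=0$, and $J^*(U)\ge\epsilon$ when $\mathrm{OL}(U)\ge\epsilon$. Accept when $\hat J<(\Gamma+\epsilon)/2$. Both error probabilities tend to zero as $n\to\infty$, uniformly over all models.

For part 2, split each cell into $N$ pieces of equal probability, which is possible because $\mu_X$ is non-atomic. Then $\sum_c\mu_c^2\le1/N$. The event $E$ requires two observations in one piece, so $\mathbb P(E)\le n^2/N$. For a pair attaining (3), inequality (11) fails when $N$ is large. ∎

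*Proof of Theorem 4.* For the lower bound, apply Lemma 3 to the $N$ blocks and to a pair attaining $\Gamma(r-1,M)$. The event $E$ is now that some block receives at least $r$ observations, so $\mathbb P(E)\le n^r/N^{r-1}$. The last term of (11) is $O(N^{-1/2})$. Hence $n^r\ge N^{r-1}/4$ for large $N$.

For the upper bound, choose $n_0$ so that the $r$-label test of Theorem 2 has error probabilities at most $0.1$. Draw $n=\lceil CN^{1-1/r}\rceil$ single-label observations, and let $Z$ count the blocks that receive at least $r$ of them. As $N\to\infty$, we have $\mathbb EZ\to C^r/r!$. Multinomial counts are negatively associated [16], so $\operatorname{Var}Z\le\mathbb EZ$. For $C$ and then $N$ large enough, $Z\ge n_0$ with probability at least $0.9$.

On this event, select $n_0$ of these blocks in uniformly random order. From each, keep the first observation and the first $r$ labels. By symmetry, the selected blocks form a uniform sample without replacement. The retained data are therefore within $n_0^2/N$ in total variation of an $r$-label sample of size $n_0$. Running the test on them gives error probabilities at most $0.2+n_0^2/N\le1/3$.

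The same reduction with $r=2$, applied to the test of Proposition 1, proves the claim for IS. ∎

### D. Proof of Theorem 3

#### 1) Overview

The upper bounds come from sums of Chebyshev polynomials, one for each label that competes with label 1.

For the lower bound, we take $m=L^{1-o(1)}$ independent competitors. Each one exceeds label 1 by $t$ with probability slightly above $1/m$, so that some competitor does so with high probability. Lemma 1 and (9) suggest the balance $e^{2r\sqrt t}\approx m$, which is (8).

The difficulty is that the competitors share a total probability of one. Each can only move in an interval of length $s\lesssim1/m$, and matching $r$ moments on that interval loses a factor $s$ in $t$. We avoid this loss by working with the dual problem. We show that a polynomial bounded on all of $R$ behaves on such an interval like one of degree about $r\sqrt s$. It then suffices to match $O(\log L)$ moments.

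#### 2) Two Classes

Put $x=p_2-p_1\in[-1,1]$. Then $g=\max\{x,0\}$ and $R=[-1,0]$. Let $\gamma=\max_{0\le t\le1}t/W_r(t)$. Lemma 1 gives $\Gamma(r,2)\ge\gamma$. The polynomial $\gamma W_r(x)$ is feasible in (4) and is at most $\gamma$ on $R$. Hence $\Gamma(r,2)=\gamma$, which is (7) by (9).

Now substitute $\theta=x/r$ in (7). The functions $r^2\sinh^2(x/r)/\cosh^2x$ converge to $x^2/\cosh^2x$ locally uniformly. On the permitted range they are bounded by $4x^2/\cosh^2x$, which vanishes at infinity. Their maxima therefore converge to $c_*^2$. This proves (a).

#### 3) The Upper Bound in (b)

Fix $\delta>0$ and put
$$t_0=\sinh^2\Big(\frac{(1+\delta)\log L}{2(r-1)}\Big).$$
Since $r\ge\sqrt L$, as $L\to\infty$ we have
$$t_0=(1+o(1))(1+\delta)^2\frac{\log^2L}{4r^2},\qquad W_r(t_0)\ge W_{r-1}(t_0)\ge\tfrac14L^{1+\delta}.\tag{12}$$
Consider the following two members of $\Pi_r$:
$$P^{(1)}(p)=t_0+\frac{t_0}{W_r(t_0)-1}\sum_{y\ne1}W_r(p_y-p_1),\tag{13}$$
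$$P^{(2)}(p)=t_0+\frac1{W_{r-1}(t_0)}\sum_{y\ne1}p_y\,W_{r-1}(p_y-p_1).\tag{14}$$
All summands are non-negative on $\Delta$, so both polynomials dominate $g$ wherever $g\le t_0$.

Suppose instead that $g(p)=p_y-p_1=t>t_0$. Convexity gives $W_r(t)-1\ge(t/t_0)(W_r(t_0)-1)$, so $P^{(1)}(p)\ge t$. Also $p_y\ge t$ and $W_{r-1}(t)\ge W_{r-1}(t_0)$, so $P^{(2)}(p)\ge t$. Thus both polynomials are feasible in (4). Bounding them on $R$ gives
$$\Gamma(r,M)\le t_0+\min\Big\{\frac{(M-1)\,t_0}{W_r(t_0)-1},\ \frac1{W_{r-1}(t_0)}\Big\}.$$
By (12), the first entry of the minimum is $o(t_0)$ if $L=M$, and the second is $o(t_0)$ if $L=r^2$. Letting $\delta\downarrow0$ proves the upper bound in (8).

#### 4) The Lower Bound in (b)

Let $P$ attain the minimum in (4), and write $\Gamma=\Gamma(r,M)$. Thus $P\ge g\ge0$ on $\Delta$ and $P\le\Gamma$ on $R$.

**Stage 1: a family of posteriors.** Fix $\delta\in(0,1/10]$ and define
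$$A=\lfloor L^{1-\delta/4}\rfloor,\qquad a=\frac1A,\qquad m=\lfloor L^{1-\delta/2}\rfloor,\qquad D=\Big\lceil\frac{2\log L}{\delta^2}\Big\rceil,$$
$$\sqrt s=\frac{(1-5\delta)D}{r},\qquad\sqrt t=\frac{(1-6\delta)\log L}{2r}.$$
We have $M\ge L$ and $s\le D^2/L$. Therefore, for all $L$ above a bound that depends only on $\delta$,
$$1+m+A\le M,\qquad(m+1)a\le\tfrac14,\qquad s\le\tfrac14\delta a,\qquad\sqrt{t/s}\le\delta^2.\tag{15}$$

Choose disjoint sets $\mathcal C,\mathcal A\subset\mathcal Y\setminus\{1\}$ of sizes $m$ and $A$. The labels in $\mathcal C$ are the competitors, and those in $\mathcal A$ absorb the remaining probability. For $z\in\mathbb C^{\mathcal C}$, put $\rho(z)=1-(m+1)a+\sum_{y\in\mathcal C}z_y$, and define a vector $\pi(z)$ by
$$\pi_1(z)=a,\qquad\pi_y(z)=a-z_y\quad(y\in\mathcal C),\qquad\pi_y(z)=a\rho(z)\quad(y\in\mathcal A),$$
with all other coordinates zero. Its coordinates sum to one.

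For $z\in[-t,s]^{\mathcal C}$, the bounds (15) give $0\le a-z_y\le2a$ and $1/2\le\rho(z)\le1$. Hence $\pi(z)\in\Delta$ and
$$g(\pi(z))=\max\Big\{0,\ \max_{y\in\mathcal C}(-z_y)\Big\}.\tag{16}$$
By Lemma 2 and (9), we have $P\le\Gamma e^{2r\sqrt t}\le\Gamma L$ on $R_t$. So
$$0\le P\le B\ \text{ on }R_t,\qquad\text{where }B=\Gamma L.\tag{17}$$

**Stage 2: growth in one complex coordinate.** Fix a competitor $y\in\mathcal C$, and fix values $z_{y'}\in[-t,s]$ for all the other competitors. Write $\pi[v]$ for the vector $\pi(z)$ with $z_y=v$, and put $\kappa=1+3\delta$.

**Lemma 4.** *For every $x\in\mathbb C$ with $|x|^2\le\delta a/2$,*
$$\big|P(\pi[x^2])\big|\le B\exp\big(2r\sqrt\kappa\,|\operatorname{Im}x|\big).$$

*Proof.* Write $x=\alpha+i\beta$. Replacing $x$ by $-x$ if necessary, assume $\beta\ge0$. Define
$$v(w)=\alpha^2-\beta^2+2\alpha w,$$
$$q(w)=\pi[v(w)]+(w^2+\beta^2)\Big((1+\delta)e_1+\delta e_y+\delta a\sum_{y'\in\mathcal A}e_{y'}\Big).$$
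The coordinates of $q(w)$ are polynomials of degree at most two in $w$. Their sum is
$$S(w)=1+\kappa(w^2+\beta^2).$$
Since $v(i\beta)=x^2$, we have $q(i\beta)=\pi[x^2]$.

We claim that $q(w)/S(w)\in R_t$ for every real $w$. We first check that $q(w)$ is non-negative, using $\delta w^2\pm2\alpha w\ge-\alpha^2/\delta$.

- The first coordinate is $q_1=a+(1+\delta)(w^2+\beta^2)\ge a$.
- The coordinate $y$ is $q_y=a-v(w)+\delta(w^2+\beta^2)\ge a-\alpha^2-\alpha^2/\delta\ge0$.
- The other competitors have coordinates in $[0,a+t]$.
- Each coordinate in $\mathcal A$ equals $a\sigma(w)$, where $\sigma(w)=\rho_0+v(w)+\delta(w^2+\beta^2)$ and $\rho_0\ge1/2$ is the value of $\rho$ at $z_y=0$. Here $\sigma(w)\ge1/2-\beta^2-\alpha^2/\delta\ge1/2-a/2\ge0$.

Next we compare each coordinate with $q_1$.

- For the label $y$, we have $q_1-q_y=v(w)+w^2+\beta^2=(w+\alpha)^2\ge0$.
- The other competitors exceed $q_1$ by at most $t$.
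- The total mass on $\mathcal A$ is $\sigma(w)$, so $\sigma(w)\le S(w)$. Since $a\kappa\le1$, it follows that $a\sigma(w)\le aS(w)\le q_1$.

As $S(w)\ge1$, the claim follows.

Let $H(w)$ be the homogeneous form (2) of $P$, evaluated at $q(w)$. It is a polynomial of degree at most $2r$, and $H(i\beta)=P(\pi[x^2])$. Put $\zeta=\sqrt{\beta^2+1/\kappa}$. By (17) and the claim, for real $w$,
$$|H(w)|\le B\,S(w)^r=B\kappa^r|w+i\zeta|^{2r}.$$
The rational function $H(w)/(w+i\zeta)^{2r}$ has no pole in the closed upper half-plane or at infinity. By the maximum modulus principle, it is bounded there by $B\kappa^r$. Evaluating at $w=i\beta$ gives
$$|H(i\beta)|\le B\Big(\sqrt\kappa\,\beta+\sqrt{1+\kappa\beta^2}\Big)^{2r}\le Be^{2r\sqrt\kappa\,\beta}.\qquad∎$$

**Stage 3: reduction of the degree.** Consider the even polynomial $\varphi(\xi)=P(\pi[s\xi^2])$ and its Chebyshev expansion $\varphi=\sum_jc_jT_j$.

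On the ellipse $\{\cos(\theta+i\delta):\theta\in\mathbb R\}$, we have $|\xi|\le\cosh\delta\le\sqrt2$ and $|\operatorname{Im}\xi|\le\sinh\delta$. By (15), Lemma 4 applies there with $x=\sqrt s\,\xi$. Since $\sqrt\kappa\sinh\delta\le\delta(1+3\delta)$ and $(1-5\delta)(1+3\delta)\le1-2\delta$, it gives
$$|\varphi(\xi)|\le Be^{2D\delta(1-2\delta)}$$
on this ellipse. Shifting the contour in the Fourier coefficients of $\varphi(\cos\theta)$ gives the usual Bernstein estimate
$$|c_j|\le2Be^{2D\delta(1-2\delta)}e^{-j\delta}.$$

The truncation $\sum_{j\le2D}c_jT_j(\xi)$ is even. It therefore equals $Q(s\xi^2)$ for a real polynomial $Q$ of degree at most $D$.

Every $v\in[0,s]\cup\{-t\}$ has the form $s\xi^2$, with either $\xi\in[0,1]$ or $\xi=i\tau$, where $\tau=\sqrt{t/s}\le\delta^2$. In the first case $|T_j(\xi)|\le1$. In the second, $|T_j(\xi)|\le(\tau+\sqrt{1+\tau^2})^j\le e^{j\delta^2}$. For all such $v$,
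$$\big|P(\pi[v])-Q(v)\big|\le2Be^{2D\delta(1-2\delta)}\sum_{j>2D}e^{-j\delta(1-\delta)}\le\frac{2Be^{-2D\delta^2}}{\delta(1-\delta)}\le\frac{3\Gamma}{\delta L^3}.\tag{18}$$
The last step uses $B=\Gamma L$ and $2D\delta^2\ge4\log L$. The polynomial $Q$ depends on $y$ and on the other coordinates, but the bound (18) does not.

**Stage 4: independent competitors.** Apply Lemma 1 with degree $D$ and outer point $t/s$, and transport both measures by $x\mapsto-sx$. This gives measures $\lambda_0$ on $[0,s]$ and $\lambda_1$ on $[0,s]\cup\{-t\}$ with equal moments up to order $D$. By (9),
$$\omega:=\lambda_1(\{-t\})\ge e^{-2D\sqrt{t/s}}=L^{-(1-6\delta)/(1-5\delta)}\ge L^{-1+\delta}.$$
In particular, $m\omega\to\infty$ as $L\to\infty$.

For $b\in\{0,1\}$, let $I_b=\int P(\pi(z))\,d\lambda_b^{\otimes m}(z)$. Change the laws of the coordinates from $\lambda_0$ to $\lambda_1$, one at a time. At each step, condition on the other coordinates, which lie in $[-t,s]$. The corresponding polynomial $Q$ has the same integral under both measures. By (18), the step changes the integral by at most $6\Gamma/(\delta L^3)$. Since $m\le L$,
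$$I_1\le I_0+\frac{6\Gamma}{\delta L^2}.$$

Under $\lambda_0^{\otimes m}$, (16) shows that $\pi(z)\in R$, so $I_0\le\Gamma$. Under $\lambda_1^{\otimes m}$, some coordinate equals $-t$ with probability at least $1-e^{-m\omega}$. Since $P\ge g$, (16) gives $I_1\ge t(1-e^{-m\omega})$. Combining these bounds,
$$\Gamma\ge\frac{t\,(1-e^{-m\omega})}{1+6/(\delta L^2)}=(1-o(1))(1-6\delta)^2\,\frac{\log^2L}{4r^2}.$$
The $o(1)$ term is bounded in terms of $L$ and $\delta$ alone. Letting $\delta\downarrow0$ completes the proof of (b).

#### 5) Proof of (c)

Part (b) proves (c) for $L\ge L_0$, where $L_0$ is a universal constant. For $L<L_0$, it suffices to show that $\Gamma(r,M)\asymp r^{-2}$.

Part (a) gives $\Gamma(r,2)\asymp r^{-2}$ for all $r\ge1$. Placing a matched pair on the edge from $e_1$ to $e_2$ shows that $\Gamma(r,M)\ge\Gamma(r,2)$, which is the lower bound.

If $M<L_0$, the feasible polynomial $\Gamma(r,2)\sum_{y\ne1}W_r(p_y-p_1)$ gives $\Gamma(r,M)\le L_0\,\Gamma(r,2)$. If $r^2<L_0$, then $\Gamma(r,M)\le1\le L_0/r^2$. ∎

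## Appendix A. Proof of Proposition 1

Put $\bar p(U)=\mathbb E[p(X)|U]$. Since $\mathbb P(Y_1=Y_2)=\mathbb E\|p(X)\|_2^2$, we have
$$G(U)=\mathbb E\|p(X)-\bar p(U)\|_2^2 .$$
This vanishes exactly when $p(X)=\bar p(U)$ almost surely, that is, when $\mathrm{IL}(U)=0$.

If $j$ maximizes $\bar p_j$ and $y$ maximizes $p_y$, then
$$p_y-p_j\le(p-\bar p)_y-(p-\bar p)_j\le\sqrt2\,\|p-\bar p\|_2 .$$
Taking expectations gives $\mathrm{OL}(U)\le\sqrt{2G(U)}$.

For a VQ, $G$ is a continuous function of the law of $(U,Y_1,Y_2)$, which ranges over a compact subset of a finite-dimensional simplex. The defining formula for $G$ extends continuously to that whole simplex. Its plug-in estimate is therefore uniformly consistent. The test that accepts when the estimate is below $\epsilon^2/4$ has error probabilities tending uniformly to zero. ∎

## Appendix B. Proof of Proposition 2

For a matched pair and a feasible $P$,
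$$\int g\,d\nu_1\le\int P\,d\nu_1=\int P\,d\nu_0\le\max_RP .$$
So the right side of (4) is at least $\Gamma(r,M)$.

For the reverse inequality, let $\Phi(p)$ be the vector of all monomials of degree at most $r$. The set
$$\mathcal K=\Big\{\Big(\int\Phi\,d\nu_1-\int\Phi\,d\nu_0,\ \int g\,d\nu_1\Big):\ \nu_0\in\mathcal P(R),\ \nu_1\in\mathcal P(\Delta)\Big\}$$
is compact and convex, and it contains $(0,0)$. Fix $\gamma>\Gamma(r,M)$. Then $(0,\gamma)\notin\mathcal K$, so a linear functional is strictly smaller on $\mathcal K$ than at $(0,\gamma)$. Its last coefficient is positive because $(0,0)\in\mathcal K$, and we normalize it to one.

Applying this functional to point masses gives $Q\in\Pi_r$ such that
$$Q(p)-Q(p')+g(p)<\gamma\qquad\text{for all }p\in\Delta,\ p'\in R .$$
The polynomial $P=\gamma+\min_RQ-Q$ then satisfies $P\ge g$ on $\Delta$ and $P\le\gamma$ on $R$.

Finally, $R$ has non-empty interior relative to $\Delta$, so $\max_R|P|$ is a norm on $\Pi_r$. The polynomials just constructed stay bounded in this norm as $\gamma\downarrow\Gamma(r,M)$. Any limit point attains the minimum. ∎

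## Appendix C. Proof of Lemma 1

Let $x_j=(\cos(j\pi/D)-1)/2$ for $0\le j\le D$, so that $0=x_0>\dots>x_D=-1$. Let $h_j$ be the value at $t$ of the $j$-th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j$. For every $f$ of degree at most $D$, interpolation gives
$$f(t)+\sum_{j\text{ odd}}|h_j|f(x_j)=\sum_{j\text{ even}}h_jf(x_j).\tag{19}$$
The polynomial $W_D$ equals one at the even nodes and zero at the odd nodes. Taking $f=W_D$ shows that $\sum_{j\text{ even}}h_j=W_D(t)$. Taking $f=1$ shows that the weights on the left of (19) have the same total. After division by $W_D(t)$, the left side defines $\lambda_1$ and the right side defines $\lambda_0$.

If $0\le f\le\gamma$ on $[-1,0]$, then $f(t)/W_D(t)\le\int f\,d\lambda_1=\int f\,d\lambda_0\le\gamma$. ∎
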